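# A Reinforcement Learning Hyper-Heuristic Can Discover Heavy-Tailed Mutation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection hyper-heuristics are meant to take design decisions away from the user. The Reinforcement Learning Hyper-heuristic (RLHH) was recently proved to choose optimally between two operators on LeadingOnes, with parameters tailored to that function. We give it the $k$-bit flip operators for all $k\le m$, where $m\le n/2$ is arbitrary, and one fixed setting: initial weights 2, reward 1, no penalty and no cap. On every function in which each variable interacts with boundedly many others, each operator $k$ acquires weight $\Omega((n/k^2)^{1-\theta_k})$ with probability arbitrarily close to one. Here $\theta_k$ is the probability that flipping $k$ bits of a random string causes a tie in fitness. For $k\le\sqrt n$ the bound is tight on a class that includes OneMax and MaxCut on cubic graphs. Thus, apart from the effect of ties, an inverse-square law emerges from uniform weights.

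As a consequence, RLHH optimises linear functions with bounded non-zero integer coefficients in expected time $\Theta(n\log n)$ for every such $m$. For $2\le\ell\le\min\{m,\sqrt n\}$ it optimises $\mathrm{Jump}_\ell$ in expected time $\Theta(\ell^2n^{\theta_\ell}\binom n\ell)$. In contrast, the Generalised and Adaptive Random Gradient hyper-heuristics need $\Omega(mn)$ steps on OneMax.

## 1 Introduction

A selection hyper-heuristic (HH) holds a portfolio of low-level heuristics and decides during the run which one to apply next [4]. Ideally the user supplies every operator that might help, and the learning mechanism assembles a good algorithm from them.

Runtime analysis has confirmed this for small portfolios. Let $\mathrm{RLS}_k$ be the operator that flips $k$ distinct random bits. With a constant number of these operators, the Generalised Random Gradient HH (GRG) attains the best possible leading constant on LeadingOnes [13]. So does the Adaptive Random Gradient HH (ARG), which controls its own learning period [8]. Both have also been studied on OneMax [14], as has a mechanism that learns the number of bits to flip from past progress [6].

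Applications more often use reinforcement learning. In the scheme of Nareyek [15], called RLHH, operators are drawn in proportion to weights, which receive additive rewards and penalties. Alanazi and Lehre [1] identified parameters for which it fails to learn. Oliveto, Wang, Wu and Xu [17] gave the first positive result: with $\mathrm{RLS}_1$, $\mathrm{RLS}_2$ and suitable parameters, RLHH is optimal on LeadingOnes up to lower order terms. They asked about larger portfolios and wider classes of functions. Their runtime is the one that GRG already achieves, so it also remained unclear what is gained by keeping a weight for every operator.

Several algorithms do cope with the whole range of mutation strengths, but their designers have told them to prefer small ones. Heavy-tailed mutation draws the strength from a power law [7, 9]. Stagnation detection tries the strengths in increasing order [19]. The flex-EA combines both ideas with an archive of successful strengths [11]. RLHH has no such information, since it treats its operators as an unordered set.

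In this paper we prove that RLHH can find a power law by itself. We use the portfolio $\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_m\}$ for any $m\le n/2$, and a penalty-free setting that depends on neither the problem nor its size. Let $\theta_k$ be the probability that $\mathrm{RLS}_k$ leaves the fitness of a uniformly random string unchanged.

1. On every *sparse* function, meaning that each variable interacts with boundedly many others, the weight of $\mathrm{RLS}_k$ grows to order at least $(n/k^2)^{1-\theta_k}$ (Theorem 4). This covers all linear functions and the bounded-degree instances of NP-hard problems such as MaxCut and Max-3-SAT. For $k\le\sqrt n$ the order is exact on a subclass containing OneMax and cubic MaxCut, and on Jump (Theorem 5). Both statements hold for each $k$ with probability arbitrarily close to one.
2. If a sparse function takes $O(n)$ values, then after $O(n\log n)$ expected steps RLHH satisfies the fitness-level bound of power-law mutation with exponent 2, up to the factors $n^{\theta_k}$ (Theorem 6). We obtain tight runtimes for linear functions with bounded non-zero integer coefficients (Corollary 1) and for Jump with gaps up to $\min\{m,\sqrt n\}$ (Theorem 7).
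3. Simple Random, Random Gradient, GRG with any learning period, and ARG need $\Omega(mn)$ steps on OneMax (Theorem 8). For $m=\lfloor n/2\rfloor$ this is $\Omega(n^2)$, against $\Theta(n\log n)$ for RLHH. To our knowledge, this is the first polynomial advantage of RLHH over these mechanisms to be proved on a standard benchmark.

The lower bound on the weights and the result for linear functions remain true with the penalty $1/n$ used in [17] (Theorem 9).

The main difficulty is that up to $n/2$ operators learn from a single trajectory, which they all influence. We handle this by bounding how fast the distribution of the current solution can move away from the uniform one.

## 2 Preliminaries

We define the algorithm and the function classes, and then collect the tools and notation used in the proofs.

### 2.1 Algorithm

**Algorithm 1** (RLHH [1, 15, 17]), maximising $f:\{0,1\}^n\to\mathbb R$.

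1. Choose $x$ uniformly at random and set $w_k\leftarrow w$ for $k=1,\dots,m$.
2. Repeat:
   - Choose $k$ with probability $w_k/W$, where $W=\sum_jw_j$, and let $x'\leftarrow\mathrm{RLS}_k(x)$.
   - If $f(x')>f(x)$, set $x\leftarrow x'$ and $w_k\leftarrow\min\{w_k+\alpha,w_{\max}\}$.
   - Otherwise set $w_k\leftarrow\max\{w_k-\beta,w_{\min}\}$.

The runtime $T$ is the number of iterations until $x$ is optimal. For the analysis we let the loop continue afterwards. We always assume $1\le m\le n/2$. Except in Section 4.4, the parameters are
$$w=2,\qquad\alpha=1,\qquad\beta=0,\qquad w_{\min}=1,\qquad w_{\max}=\infty .$$
The weight of an operator is therefore 2 plus its number of successes. In economics this update is known as Roth–Erev learning [3, 20].

### 2.2 Benchmark Functions

Fix a constant $\Delta\ge2$. For a function written as a sum of terms, let $N(i)$ consist of $i$ and all variables that share a term with variable $i$.

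A function $f$ is **sparse** if, on all but a fraction $e^{-n/\Delta}$ of the search space, it agrees with a sum of terms satisfying $|N(i)|\le\Delta$ for all $i$. The terms may take arbitrary real values.

Write $\chi_J(x)=\prod_{i\in J}(2x_i-1)$. A function is **regular** if it has the form $\sum_{J\in\mathcal E}c_J\chi_J$, where

- the sets $J\in\mathcal E$ all have the same size $r\ge1$ and together cover all variables;
- $1\le|c_J|\le\Delta$ for all $J$, and $|N(i)|\le\Delta$ for all $i$;
- flipping an odd number of bits never causes a tie.

RLHH only compares fitness values, so increasing affine rescalings do not matter. Up to such a rescaling, OneMax (the number $|x|$ of ones) is regular. So are linear functions with bounded odd integer coefficients, and MaxCut and $\pm1$ spin glasses on graphs whose degrees are odd and bounded.

For $1\le\ell\le\sqrt n$ let
$$\mathrm{Jump}_\ell(x)=\begin{cases}\ell+|x|&\text{if }|x|\le n-\ell\text{ or }|x|=n,\\ n-|x|&\text{otherwise.}\end{cases}$$
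The points of the second case form the *gap*. For $\ell\ge2$, the points with exactly $\ell$ zeros are the *local optima*. The function $\mathrm{Jump}_1$ is OneMax plus a constant. For large $n$ all these functions are sparse.

### 2.3 Mathematical Tools

Norms and inner products of functions on $\{0,1\}^n$ refer to the uniform distribution, and $\hat g(J)=\langle g,\chi_J\rangle$.

**Theorem 1 (Hypercontractivity [16, Ch. 9]).** For every $g$ and $0\le\rho\le1$, we have $\sum_J\rho^{|J|}\hat g(J)^2\le\|g\|_{1+\rho}^2$. If $g$ has degree at most $r$, then $\|g\|_4^4\le9^r\|g\|_2^4$.

**Theorem 2 (Read-$R$ tail bound [10]).** Consider $N$ indicator functions of independent random variables, such that each variable influences at most $R$ of the indicators. Their average deviates from its mean by at least $t$ with probability at most $2\exp(-2t^2N/R)$.

**Theorem 3 ([21]).** Every hypergeometric random variable is distributed as a sum of independent Bernoulli variables.

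We also use the inequalities of Azuma and Paley–Zygmund, Doob's $L^p$ inequality, and the maximal inequality for non-negative supermartingales. If a counting process $N_s$ has integrated rate $R_s$, then $\exp((1-1/e)R_s-N_s)$ is a supermartingale. Hence
$$\Pr(N_s\le z/2\text{ and }R_s\ge z)\le e^{-z/8}.\tag{1}$$

### 2.4 Notation

The letters $c$ and $C$ denote positive constants that may change from line to line. They and all implicit constants are independent of $n$, $m$, $k$, $\ell$ and $f$, but may depend on $\Delta$. We assume that $n$ is sufficiently large. A random variable has *bounded moments* if each of its moments is bounded by such a constant.

We write $x\oplus S$ for $x$ with the bits in $S$ flipped. The operator $(M_kg)(x)=\mathbb E[g(\mathrm{RLS}_k(x))]$ is symmetric. With $b=1/(4\sqrt\Delta)$, the probabilities of a success and of a *large* success are
$$p_k(x)=\Pr\big(f(\mathrm{RLS}_k(x))>f(x)\big),\qquad q_k(x)=\Pr\big(f(\mathrm{RLS}_k(x))>f(x)+b\sqrt k\big).$$
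Let $\bar p_k$ and $\bar q_k$ be their averages over $x$. For uniform $x$, the pair $(x,\mathrm{RLS}_k(x))$ is exchangeable. Therefore $\bar p_k=(1-\theta_k)/2$, where $\theta_k$ is the tie probability. On OneMax and Jump,
$$\theta_k=0\quad(k\text{ odd}),\qquad\theta_k=\binom k{k/2}2^{-k}\le k^{-1/2}\quad(k\text{ even}).$$

Following Athreya and Karlin [2], we use a continuous clock $s$ and apply each $\mathrm{RLS}_k$ at rate $w_k$. The resulting sequence of iterations has exactly the distribution of Algorithm 1. Let $X_s$ and $w_k(s)$ be the solution and the weights at time $s$, and define
$$A_k(s)=\int_0^sp_k(X_u)\,du,\qquad s_k=2\ln\frac n{k^2},\qquad\omega_k=e^{\bar p_ks_k}=\Big(\frac n{k^2}\Big)^{1-\theta_k}.$$
The **learning phase** is the interval $[0,s_1]=[0,2\ln n]$, and $w_k^*=w_k(s_1)$ is the weight at its end. The clock and the phase are devices of the analysis only.

## 3 RLHH Learns an Inverse-Square Law

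A rough calculation on OneMax suggests the exponent. When the fraction of ones is $1/2+1/\sqrt k$, the odd operators of strength up to about $k$ have been about equally successful, and the stronger ones have stopped succeeding. Suppose that each of the former has had $w$ successes, each gaining about $\sqrt k$ ones. Then $k\cdot w\cdot\sqrt k\approx n/\sqrt k$, so $w\approx n/k^2$.

The proof does not rely on this calculation. Section 3.1 shows that on any sparse function the success probability of $\mathrm{RLS}_k$ stays near $\bar p_k$ until about time $s_k$. Section 3.2 deduces the lower bound on the weights. Section 3.3 shows that on regular functions and on Jump the success probability falls quickly after time $s_k$.

### 3.1 Success Probabilities Stay Close to Their Averages

Lemma 1 expresses the weights through the integrals $A_k$. Lemma 2 shows that points with unusual success probabilities are rare. Lemma 3 quantifies how strongly a $k$-bit flip smooths a distribution. Lemma 4 combines them to show that the algorithm does not reach the rare points early.

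A *Yule process* here starts at 2 and jumps from $y$ to $y+1$ at rate $y$.

**Lemma 1.** The run can be constructed together with i.i.d. pairs $(L_k,U_k)$ such that, for all $k$ and $s$,
$$L_ke^{A_k(s)}\le w_k(s)\le U_ke^{A_k(s)}.\tag{2}$$
Moreover $U_k\ge2$ and $\mathbb E[L_k^{-3/2}]\le C$. Both $U_k$ and $V=\sup_K\big(\frac1K\sum_{k\le K}U_k^2\big)^{1/2}$ have bounded moments.

*Proof.* Take independent Yule processes $Y_k$, and run $Y_k$ at speed $p_k(X_s)$. When $Y_k$ jumps, replace the solution by an offspring of $\mathrm{RLS}_k$ conditioned on being an improvement. Add failed applications at rate $w_k(1-p_k(X_s))$. This produces the correct transition rates, and $w_k(s)=Y_k(A_k(s))$. So (2) holds with $L_k=\inf_te^{-t}Y_k(t)$ and $U_k=\sup_te^{-t}Y_k(t)$.

For real $a>-2$ let $\phi(y)=\Gamma(y+a)/\Gamma(y)$. Then $y(\phi(y+1)-\phi(y))=a\phi(y)$. Thus $e^{-at}\phi(Y_k(t))$ is a non-negative local martingale, and hence a supermartingale. Since $\phi(y)\ge c_ay^a$ for $y\ge2$, the maximal inequality gives
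$$\Pr\Big(\sup_t\,(e^{-t}Y_k(t))^a\ge z\Big)\le C_a/z.$$
Large values of $a$ give the moments of $U_k$, and $a=-7/4$ gives the claim for $L_k$. The averages of the i.i.d. variables $U_k^2$ form a reverse martingale, so Doob's $L^p$ inequality gives the claim for $V$. ∎

Let $\kappa=3\sqrt{2\Delta}$. For $h>0$, let $\mathcal B(h)$ be the set of points $x$ such that, for some $k\le m$,
$$\delta_k(x):=\max\{|p_k(x)-\bar p_k|,\ |q_k(x)-\bar q_k|\}>\kappa\sqrt{kh/n}.$$

**Lemma 2.** If $f$ is sparse and $h\ge\sqrt n$, then $\mathcal B(h)$ contains at most a fraction $e^{-2h}$ of all points.

*Proof.* Let $f$ agree with the sum of terms $g$ outside the exceptional set $\mathcal Z$. Fix $k$, let $\phi$ be $p_k$ or $q_k$, and let $\phi'$ be the corresponding probability for $g$. Put $t=\sqrt{2\Delta kh/n}\ge n^{-1/4}$. We bound the fraction of points with $|\phi-\bar\phi|>3t$. It is zero if $3t\ge1$, so we may assume $n/\Delta>18h$.

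The function $\phi'$ is an average of indicators, one for each $k$-set $S$. The indicator of $S$ is determined by $g(x\oplus S)-g(x)$, which depends on $x_j$ only if $S$ meets $N(j)$. At most a fraction $\Delta k/n$ of the sets do so. By Theorem 2, $\phi'$ deviates from its mean by more than $t$ with probability at most $2e^{-4h}$.

Next, $|\phi-\phi'|\le\mathbf 1_{\mathcal Z}+M_k\mathbf 1_{\mathcal Z}$, and the right-hand side has mean at most $2e^{-18h}\le t$. So the means of $\phi$ and $\phi'$ differ by at most $t$. By Markov's inequality, $|\phi-\phi'|>t$ has probability at most $2n^{1/4}e^{-18h}$. A union bound over the $2m\le n$ functions $\phi$ completes the proof. ∎

Hypercontractive estimates for $M_k$ were studied by Polyanskiy [18]. The form that we need has a short proof.

**Lemma 3.** Let $k\le n/2$. Then $M_k\chi_J=\gamma_k(|J|)\chi_J$, where $\gamma_k(j)^2\le\exp(-k\min\{j,n-j\}/n)$. Moreover, for every function $g$ and every $h>0$,
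$$\|M_kg\|_2\le\sqrt2\,e^{-kh/(6n)}\big(\|g\|_2+e^{h/2}\|g\|_1\big).$$

*Proof.* The eigenvalue is $\gamma_k(j)=\mathbb E[(-1)^Z]$, where $Z=|S\cap J|$ for a random $k$-set $S$. This variable is hypergeometric, with
$$\operatorname{Var}Z=k\,\frac jn\Big(1-\frac jn\Big)\frac{n-k}{n-1}\ge\frac{k\min\{j,n-j\}}{4n}.$$
By Theorem 3, it is distributed as a sum of independent Bernoulli variables with parameters $a_i$. Therefore $\gamma_k(j)^2=\prod_i(1-4a_i(1-a_i))\le e^{-4\operatorname{Var}Z}$, which is the first claim.

Put $\rho=e^{-k/n}$. Applying Theorem 1 to $g$ and to $g\chi_{\{1,\dots,n\}}$ gives
$$\|M_kg\|_2^2\le\sum_J\big(\rho^{|J|}+\rho^{n-|J|}\big)\hat g(J)^2\le2\|g\|_{1+\rho}^2.$$
Let $t=(1-\rho)/(1+\rho)=\tanh(k/(2n))\ge k/(3n)$. By Hölder's inequality,
$$\|g\|_{1+\rho}\le\|g\|_1^t\|g\|_2^{1-t}=e^{-th/2}\big(e^{h/2}\|g\|_1\big)^t\|g\|_2^{1-t}\le e^{-th/2}\big(e^{h/2}\|g\|_1+\|g\|_2\big).\qquad∎$$

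The next lemma is the core of the paper. Hypercontractivity is a classical way to show that a Markov chain approaches equilibrium quickly [5]. We use it to limit how quickly an adaptive algorithm can leave the uniform distribution.

**Lemma 4.** Let $f$ be sparse. There is a random variable $\Lambda\ge1$ with bounded moments such that
$$\delta_k(X_s)\le\Lambda\,e^{(s-s_k)/8}\qquad\text{for all }k\le m\text{ and all }s\ge0.$$

*Proof.* Fix $\lambda\ge1$. With a constant $C_0\ge1$ chosen below, let
$$h(s)=C_0\sqrt{\lambda n}\,e^{s/4},\qquad z_k(s)=\frac{kh(s)}n=C_0\sqrt\lambda\,e^{(s-s_k)/4},\qquad v_k(s)=\exp\Big(\frac s2+8\kappa\sqrt{z_k(s)}\Big).$$
Let $\sigma_0$ be the first time at which $X_s\in\mathcal B(h(s))$. We will show that
$$\Pr(\sigma_0<\infty)\le\Pr(V>\lambda)+e^{-\sqrt\lambda/2}.\tag{3}$$
Let $\Lambda\ge1$ be the least value satisfying the inequality of the lemma. If $\sigma_0=\infty$, then $\Lambda\le\kappa\sqrt{C_0}\,\lambda^{1/4}$. By Lemma 1, the right-hand side of (3) decays faster than any power of $\lambda$. So (3) proves the lemma.

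*Step 1: stopping the process.* Let $\sigma$ be the minimum of $\sigma_0$ and the first time at which the following condition fails:
$$\sum_{k\le K}\big(w_k(s)/v_k(s)\big)^2\le\lambda^2K\qquad\text{for all }K\le m.\tag{4}$$
We have $\bar p_k\le1/2$, and $\sqrt{z_k(s)}$ is proportional to $e^{s/8}$. Hence $A_k(s)\le s/2+8\kappa\sqrt{z_k(s)}$ for $s\le\sigma_0$. By (2), $w_k(s)\le U_kv_k(s)$ for these $s$. Consequently $\sigma=\sigma_0$ on the event $V\le\lambda$.

Define
$$\mu_s(x)=2^n\Pr(X_s=x,\ \sigma>s),\qquad\nu_{k,s}(x)=2^n\,\mathbb E\big[w_k(s)\mathbf 1\{X_s=x,\ \sigma>s\}\big].$$
Before time $\sigma$, the offspring $x$ is generated at expected rate $2^{-n}\sum_k(M_k\nu_{k,u})(x)$ at time $u$. The current solution is either the initial one or an earlier offspring. So $\mu_s\le1+\int_0^s\sum_kM_k\nu_{k,u}\,du$ pointwise, and
$$\|\mu_s\|_2\le G(s):=1+\int_0^s\sum_k\|M_k\nu_{k,u}\|_2\,du.$$

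*Step 2: bounding the integrand.* We claim that, for a suitable $C_0$,
$$\|\mu_u\|_2\le e^{h(u)/2}\quad\Longrightarrow\quad\sum_k\|M_k\nu_{k,u}\|_2\le\frac{h(u)}{16}\,e^{h(u)/2}.\tag{5}$$
We drop the argument $u$. Condition (4) and the Cauchy–Schwarz inequality give, pointwise and for every $K\le m$,
$$\sum_{k\le K}(\nu_k/v_k)^2\le\lambda^2K\mu^2,\qquad\sum_{k\le K}\nu_k/v_k\le\lambda K\mu.$$
Put $a_k=(\|\nu_k\|_2+e^{h/2}\|\nu_k\|_1)/v_k$. Using Cauchy–Schwarz again, together with $\|\mu\|_1\le1$ and $\|\mu\|_2\le e^{h/2}$, we get
$$\sum_{k\le K}a_k\le2\lambda Ke^{h/2}.\tag{6}$$
Lemma 3 and the inequality $8\kappa\sqrt z-z/6\le192\kappa^2-z/12$ give
$$\sum_k\|M_k\nu_k\|_2\le\sqrt2\sum_ka_kv_ke^{-z_k/6}\le Ce^{u/2}\sum_ka_ke^{-kh/(12n)}.$$
The factors $e^{-kh/(12n)}$ decrease in $k$ and sum to at most $12n/h$. Summation by parts with (6) therefore bounds the right-hand side by
$$C_1\,\frac{\lambda ne^{u/2}}h\,e^{h/2}=\frac{C_1}{C_0^2}\,h\,e^{h/2},$$
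where $C_1\ge1$ depends only on $\kappa$. The choice $C_0=4\sqrt{C_1}$ proves (5).

*Step 3: the bound holds at all times.* The function $G$ is continuous, and $G(0)<e^{h(0)/2}$. The final expression in (5) is half the derivative of $e^{h(u)/2}$. So if $G\le e^{h/2}$ on $[0,s]$, then $G(s)\le1+\frac12e^{h(s)/2}<e^{h(s)/2}$. Hence $G$ never reaches $e^{h/2}$, and the conclusion of (5) holds for every $u$.

*Step 4: the rare points are avoided.* The sets $\mathcal B(h(s))$ shrink as $s$ grows. Thus $\sigma=\sigma_0<\infty$ requires that $X_0\in\mathcal B(h(0))$, or that an offspring in $\mathcal B(h(u))$ is generated at some time $u\le\sigma$. Lemma 2 gives $\|\mathbf 1_{\mathcal B(h)}\|_2\le e^{-h}$. By Cauchy–Schwarz and (5),
$$\begin{aligned}\Pr(\sigma=\sigma_0<\infty)&\le e^{-2h(0)}+\int_0^\infty\sum_k\big\langle M_k\nu_{k,u},\mathbf 1_{\mathcal B(h(u))}\big\rangle\,du\\&\le e^{-2h(0)}+\int_0^\infty\frac{h(u)}{16}e^{-h(u)/2}\,du=e^{-2h(0)}+\tfrac12e^{-h(0)/2}.\end{aligned}$$
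This is at most $e^{-\sqrt\lambda/2}$. Together with Step 1, it proves (3). ∎

### 3.2 The Lower Bound for All Sparse Functions

**Theorem 4.** For RLHH on any sparse function and every $k\le m$,
$$\mathbb E\big[(\omega_k/w_k^*)^{5/4}\big]\le C.$$
In particular, for every $\varepsilon>0$, the weight of $\mathrm{RLS}_k$ at the end of the learning phase is at least $\varepsilon\,(n/k^2)^{1-\theta_k}$ with probability $1-O(\varepsilon^{5/4})$.

*Proof.* If $k>\sqrt n$, then $\omega_k\le1\le w_k^*$. Otherwise $0\le s_k\le s_1$, and Lemma 4 gives
$$|A_k(s_k)-\ln\omega_k|\le\int_0^\infty\min\{1,\Lambda e^{-t/8}\}\,dt=8\ln(e\Lambda).\tag{7}$$
By (2), $\omega_k/w_k^*\le(e\Lambda)^8/L_k$. Hölder's inequality with exponents $6$ and $6/5$ gives the moment bound, and Markov's inequality gives the last claim. ∎

### 3.3 A Matching Upper Bound

In this subsection, $f$ is either regular or equal to $2\,\mathrm{Jump}_\ell-2\ell-n$. The latter function agrees with the regular function $\sum_i(2x_i-1)$ outside the gap, and is less than $-n$ inside it. Lemma 5 records three properties of these landscapes. Lemma 6 then shows that the weaker operators soon raise the fitness beyond the reach of $\mathrm{RLS}_k$.

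**Lemma 5.** There is a constant $c_0\in(0,1]$ such that, for all $k\le m$:

- (a) $\bar q_k\ge c_0$;
- (b) $p_k(x)\le\exp(-ckf(x)^2/n^2)$ whenever $f(x)\ge0$;
- (c) $\Pr(f(X_0)<-n^{2/3})=O(n^{-1/3})$.

*Proof.* First let $f$ be regular. Then $r\le\Delta$, $|\mathcal E|\ge n/\Delta$, and each variable lies in at most $2^\Delta$ terms. By Lemma 3, $\gamma_k(r)\le e^{-k/(2n)}\le1-k/(4n)$.

(a) For a random $k$-set $S$, let $D$ count the sets $J\in\mathcal E$ with $|J\cap S|$ odd. Then $D\le2^\Delta k$ and $\mathbb E[D]=|\mathcal E|(1-\gamma_k(r))/2\ge k/(8\Delta)$. So $D\ge k/(16\Delta)=b^2k$ with probability at least $c$.

Fix such an $S$. The polynomial $P(x)=f(x\oplus S)-f(x)$ has degree $r$ and $\|P\|_2^2\ge4D$. Theorem 1 and the Paley–Zygmund inequality give $|P(x)|>\sqrt D$ with probability at least $\frac9{16}9^{-r}$. Since $P(x\oplus S)=-P(x)$, both signs are equally likely.

(b) The mean of $f(x\oplus S)$ is $\gamma_k(r)f(x)\le f(x)-kf(x)/(4n)$. Exchanging one element of $S$ changes $f(x\oplus S)$ by $O(1)$. Revealing the $k$ elements one at a time therefore gives a martingale with bounded differences, and Azuma's inequality applies.

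(c) The variable $f(X_0)$ has mean 0 and variance $O(n)$, so Chebyshev's inequality applies.

For the rescaled Jump function, the gap changes the probabilities in (a) and (c) by an exponentially small amount. In (b), the point $x$ lies outside the gap, and the gap can only remove improvements. ∎

**Lemma 6.** For $k\le\min\{m,\sqrt n\}$ and $s_k\le s\le s_1$,
$$\mathbb E[p_k(X_s)]\le Ce^{-(s-s_k)/80}.$$

*Proof.* Put $\lambda=e^{(s-s_k)/80}$ and $K=k/\lambda^{20}$. Then $s=2\ln(n/K^2)$, $1\le K\le k$ and $\lambda\le n^{1/40}$. We may assume that $\lambda$ exceeds a large constant. Since $s\ge80\ln\lambda$, the time $s'=s-8\ln(2\lambda/c_0)$ is then at least 1.

Let $I$ be the set of odd integers in $[K/3,K]$, so $|I|\ge K/6$. By Markov's inequality, with probability $1-O(1/\lambda)$ we have both $\Lambda\le\lambda$ and $\sum_{j\in I}1/L_j\le\lambda|I|$. Consider this event. Cauchy–Schwarz gives $\sum_{j\in I}L_j\ge|I|/\lambda$.

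For $j\in I$ we have $s_j\ge s$ and $\bar p_j=1/2$. For $u\le s'$, Lemma 4 gives $\delta_j(X_u)\le\frac{c_0}2e^{(u-s')/8}$. It follows that $q_j(X_u)\ge c_0/2$ and $A_j(u)\ge u/2-4$. By (2), the integrated rate of large successes of the operators in $I$ up to time $s'$ is at least
$$\frac{c_0}2\sum_{j\in I}L_j\int_0^{s'}e^{u/2-4}\,du\ \ge\ \frac{cn}{K\lambda^5}=:z.$$
Since $K\lambda^5\le k\le\sqrt n$, we have $z\ge c\sqrt n$. By (1), with total probability $1-O(1/\lambda)$ there are at least $z/2$ such successes. Each gains at least $b\sqrt{K/3}$, so together they gain at least
$$\frac{cn}{\sqrt K\,\lambda^5}=\frac{cn\lambda^5}{\sqrt k}\ge cn^{3/4}.$$
By Lemma 5(c), $f(X_s)\ge cn\lambda^5/\sqrt k$ with probability $1-O(1/\lambda)$. In that case Lemma 5(b) gives $p_k(X_s)\le\exp(-c\lambda^{10})$. Hence $\mathbb E[p_k(X_s)]=O(1/\lambda)$. ∎

**Theorem 5.** Consider RLHH on a regular function, or on $\mathrm{Jump}_\ell$ with $\ell\le\sqrt n$. For every $k\le\min\{m,\sqrt n\}$,
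$$\mathbb E\,\Big|\ln\frac{w_k^*}{(n/k^2)^{1-\theta_k}}\Big|\le C.$$

*Proof.* Theorem 4 bounds the negative part of the logarithm. By (2) and (7),
$$\ln(w_k^*/\omega_k)\le\ln U_k+8\ln(e\Lambda)+\int_{s_k}^{s_1}p_k(X_s)\,ds.\tag{8}$$
The three terms are non-negative. They have bounded means by Lemmata 1, 4 and 6. ∎

## 4 Expected Runtimes

We now turn the weights into runtime bounds and compare them with those of the random gradient mechanisms.

### 4.1 A Fitness-Level Theorem

**Theorem 6.** Let $f$ be sparse with at most $\Delta n$ distinct values.

- (a) The learning phase has $O(n\log n)$ iterations in expectation. In every later iteration, $\mathrm{RLS}_k$ is selected with probability at least $1/(Z_kk^2n^{\theta_k})$, where $Z_k$ is determined by the learning phase and $\mathbb E[Z_k]\le C$.
- (b) Suppose that for every non-optimal value $v$ there are $k_v\le m$ and $\pi_v>0$ such that $p_{k_v}(x)\ge\pi_v$ whenever $f(x)=v$. Then
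$$\mathbb E[T]=O\Big(n\log n+\sum_v\frac{k_v^2\,n^{\theta_{k_v}}}{\pi_v}\Big).$$

*Proof.* There are fewer than $\Delta n$ successes, so $W\le(\Delta+1)n$ at all times. Iterations occur at rate $W$, and the learning phase has length $2\ln n$. This gives the first claim.

Weights never decrease, so afterwards $\mathrm{RLS}_k$ is selected with probability at least $w_k^*/((\Delta+1)n)$. We have $n/\omega_k\le k^2n^{\theta_k}$. By Theorem 4, part (a) holds with $Z_k=(\Delta+1)\omega_k/w_k^*$.

Conditional on the learning phase, the expected number of later iterations spent at value $v$ is at most $Z_{k_v}k_v^2n^{\theta_{k_v}}/\pi_v$. Summing and taking expectations proves (b). ∎

When the relevant $\theta_k$ vanish, the sum is, up to a constant, the fitness-level bound for the operator that flips $k$ bits with probability proportional to $k^{-2}$ [9].

**Corollary 1.** For every $m\le n/2$, RLHH optimises every linear function with non-zero integer coefficients of bounded size in expected time $\Theta(n\log n)$.

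*Proof.* Let the coefficients be at most $B$ in absolute value. The function is sparse, has at most $Bn+1$ values, and has $\theta_1=0$. If the fitness is $j$ below the optimum, at least $j/B$ bits are wrong, so $p_1\ge j/(Bn)$. Theorem 6 gives the upper bound. The lower bound holds for all unary unbiased algorithms on functions with a unique optimum [12]. ∎

### 4.2 Jump Functions

**Theorem 7.** For $2\le\ell\le\min\{m,\sqrt n\}$, the expected runtime of RLHH on $\mathrm{Jump}_\ell$ is
$$\Theta\Big(\ell^2\,n^{\theta_\ell}\binom n\ell\Big).$$
In particular, it is $\Theta(\ell^2\binom n\ell)$ for odd $\ell$, and $\Theta(n^{5/2})$ for $\ell=2$.

*Proof.* At a point with $d>\ell$ zeros we have $p_1=d/n$. In the gap, $p_1\ge1/2$. At a local optimum, $p_\ell=1/\binom n\ell$. Theorem 6 gives the upper bound.

For the lower bound, let $\zeta$ be the clock time at which a local or global optimum is first reached. The proof of Theorem 6 shows that this takes $O(n\log n)$ iterations in expectation. With probability $1-o(1)$ the initial point has more than $\ell$ zeros. In that case the gap is never entered, and each of these iterations hits the global optimum with probability at most $1/\binom n3$. So $X_\zeta$ is a local optimum with probability $1-o(1)$.

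Before time $\zeta$ we have $p_\ell\le2p_1$. In the gap this is trivial. At a point with $d>\ell$ zeros, a success must flip more than $\ell/2$ zeros, which has probability at most $2d/n$ by Markov's inequality. Therefore
$$A_\ell(\zeta)\le A_\ell(s_1)+2\big(A_1(\infty)-A_1(s_1)\big).$$
Since $w_1\le n+2$ and $\omega_1=n$, inequalities (2) and (7) give
$$0\le A_1(\infty)-A_1(s_1)\le1+\ln(1/L_1)+8\ln(e\Lambda).$$
This difference has bounded mean. Adding twice the difference to the right-hand side of (8), with $k=\ell$, bounds $\ln(w_\ell(\zeta)/\omega_\ell)$ by a non-negative variable of bounded mean.

If $X_\zeta$ is a local optimum, then $\mathrm{RLS}_1$ never succeeds again, so $w_1(\zeta)\ge w_1^*$. By Theorem 4 and Markov's inequality, with probability at least $1/2$ the point $X_\zeta$ is a local optimum and
$$\frac{w_1(\zeta)}{w_\ell(\zeta)}\ge\frac{cn}{\omega_\ell}=c\,\ell^{2-2\theta_\ell}n^{\theta_\ell}=\Omega(\ell^2n^{\theta_\ell}).$$
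The last step uses $\theta_\ell\le\ell^{-1/2}$. The weights now stay fixed until the optimum is found. This takes $\binom n\ell W/w_\ell\ge\binom n\ell w_1/w_\ell$ iterations in expectation. ∎

For odd $\ell$, this is the runtime of power-law mutation with exponent 2. RLHH acquires the necessary weights on the slope, before it meets a local optimum. Stagnation detection [19] and the flex-EA [11] are faster still, with $O(\binom n\ell)$ steps, but they use the ordering of the operators.

### 4.3 Random Gradient Mechanisms Pay for the Portfolio

We say that a HH is of *random gradient type* if it starts from a uniformly random point, accepts only strict improvements, and works in rounds as follows.

- Round $j$ draws an operator uniformly from the portfolio and applies only that operator.
- An integer $\tau_j$ is fixed before the draw. The round ends at the latest after $\tau_j$ consecutive failures.
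- For a constant $F\ge1$ and all $j\ge2$, the value $\tau_j$ is at most $F$ times the length of round $j-1$.

Simple Random and Random Gradient are of this type with $\tau_j=1$. So is GRG with any learning period [13], because every completed round contains a full period. ARG [8] also qualifies: its period only shrinks within a round, and grows by at most a constant factor after the full unsuccessful period that ends the round.

**Theorem 8.** Let $2\le m\le n/2$ and $1\le\ell\le\min\{m,\sqrt n\}$. Every HH of random gradient type with portfolio $\{\mathrm{RLS}_1,\dots,\mathrm{RLS}_m\}$ has expected runtime $\Omega\big(\min\{m,n/\ell\}\binom n\ell\big)$ on $\mathrm{Jump}_\ell$, with a constant depending on $F$. On OneMax this is $\Omega(mn)$.

*Proof.* With probability $1-o(1)$ the initial point has at least $\ell$ zeros, and then the gap is never entered. Operators with $k<\ell$ then cannot produce the optimum. An operator with $k>\ell$ produces it with probability at most $1/\binom n{\ell+1}\le4\ell/(n\binom n\ell)$ per application.

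The operator $\mathrm{RLS}_\ell$ can produce the optimum only from a point with $\ell$ zeros, where every other outcome is a failure. Given the past, round $j$ therefore finds the optimum through $\mathrm{RLS}_\ell$ with probability at most $\frac1m\min\{1,\tau_j/\binom n\ell\}$. The values $\tau_j$ of the rounds $j\ge2$ that begin within the first $t$ iterations sum to at most $Ft$. Hence
$$\Pr(T\le t)\le o(1)+\frac{4\ell t}{n\binom n\ell}+\frac1m+\frac{Ft}{m\binom n\ell}.$$
For $t=\min\{m,n/\ell\}\binom n\ell/(32F)$, this is less than $3/4$. ∎

With $m=\lfloor n/2\rfloor$, RLHH is thus faster than all these mechanisms by a factor $\Omega(n/\log n)$ on OneMax. On $\mathrm{Jump}_\ell$ with constant $\ell\ge2$, the factor is $\Omega(n^{1-\theta_\ell})$, which is at least of order $\sqrt n$. The advantage relies on the portfolio being large. For constant $m$ and even $\ell$, ties make RLHH slower on Jump than uniform selection.

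### 4.4 Positive Penalties

**Theorem 9.** Theorem 4 and Corollary 1 remain true for every penalty $0\le\beta\le1/n$, with the other parameters unchanged.

*Proof.* Let $y_k(s)$ be 2 plus the number of successes of $\mathrm{RLS}_k$, so that $1\le w_k\le y_k$. The construction of Lemma 1 now gives $y_k(s)=Y_k(A_k'(s))$, where
$$A_k'(s)=\int_0^s\frac{w_k(u)}{y_k(u)}\,p_k(X_u)\,du\le A_k(s).$$
The upper bound in (2) therefore still holds. The proof of Lemma 4 uses only that half of (2), so Lemma 4 and (7) remain valid.

Let $Q_k$ be the sum of $1/y_k(u)$ over the times $u\le s_1$ at which $\mathrm{RLS}_k$ fails. Failures occur at rate at most $y_k$, and $y(e^{1/y}-1)\le2$ for $y\ge2$. Hence $\mathbb E[e^{Q_k}]\le e^{2s_1}=n^4$, and $Q_k\le\ln^2n$ except with probability $n^{4-\ln n}$.

If $Q_k\le\ln^2n$, then at most $y_k(s)\ln^2n$ failures occur up to any time $s\le s_1$. So $w_k\ge(1-(\ln^2n)/n)\,y_k$ and $A_k'\ge A_k-1$ throughout the learning phase. For $k\le\sqrt n$ this yields $w_k^*\ge L_ke^{A_k(s_k)}/(2e)$, and the proof of Theorem 4 applies. The exceptional event contributes $o(1)$, because $\omega_k/w_k^*\le n$. The case $k>\sqrt n$ is unchanged.

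Now consider a linear function as in Corollary 1. We still have $W=O(n)$, so the learning phase takes $O(n\log n)$ expected iterations. Condition on this phase. An application of $\mathrm{RLS}_1$ multiplies the expected fitness deficit by $1-1/n$, and other operators never increase the deficit. After $i$ further applications of $\mathrm{RLS}_1$, the optimum is therefore still missing with probability at most $\min\{1,Cne^{-i/n}\}$. The expected wait for the next application is at most
$$\frac{Cn}{\max\{1,w_1^*-i/n\}}\le Cn\Big(\frac2{w_1^*}+\Big(\frac{2i}{nw_1^*}\Big)^{5/4}\Big),$$
as one sees by distinguishing whether $w_1^*\ge2i/n$. Since $\mathbb E[(n/w_1^*)^{5/4}]\le C$, the expected remaining time is at most
$$C\sum_{i\ge0}\min\{1,Cne^{-i/n}\}\big(1+n^{-1/4}(i/n)^{5/4}\big)=O(n\log n).$$
The lower bound from [12] is unaffected. ∎

## 5 Conclusion

We have analysed RLHH with portfolios of up to $n/2$ mutation operators and one fixed, penalty-free parameter setting. On all sparse functions, its weights reach at least an inverse-square law, corrected for ties. On regular functions and on Jump, this law is exact for strengths up to $\sqrt n$. A rule that only counts successes thus arrives at the kind of distribution that was introduced by design in heavy-tailed mutation. With large portfolios, this makes RLHH polynomially faster than the random gradient mechanisms on OneMax and on Jump with constant gap.

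The results are asymptotic, and the constants in our proofs are large. The runtime bounds require $O(n)$ fitness values, which keeps the total weight linear. It would be interesting to remove this restriction for linear functions, and to determine the learned weights on functions with long-range dependencies such as LeadingOnes. Another open question is whether a different treatment of ties can remove the factors $n^{\theta_k}$ while preserving the power law.

## References

1. F. Alanazi, P. K. Lehre. Limits to learning in reinforcement learning hyper-heuristics. EvoCOP 2016.
2. K. B. Athreya, S. Karlin. Embedding of urn schemes into continuous time Markov branching processes and related limit theorems. Ann. Math. Statist. 39, 1968.
3. A. W. Beggs. On the convergence of reinforcement learning. J. Economic Theory 122, 2005.
4. E. K. Burke et al. Hyper-heuristics: a survey of the state of the art. J. Oper. Res. Soc. 64, 2013.
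5. P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. Ann. Appl. Probab. 6, 1996.
6. B. Doerr, C. Doerr, J. Yang. $k$-bit mutation with self-adjusting $k$ outperforms standard bit mutation. PPSN 2016.
7. B. Doerr, H. P. Le, R. Makhmara, T. D. Nguyen. Fast genetic algorithms. GECCO 2017. arXiv:1703.03334.
8. B. Doerr, P. S. Oliveto, J. A. Warwicker. Selection hyper-heuristics can automatically adjust the learning period to optimally solve pseudo-Boolean problems. arXiv:2605.29916, 2026.
9. T. Friedrich, A. Göbel, F. Quinzan, M. Wagner. Evolutionary algorithms and submodular functions: benefits of heavy-tailed mutations. arXiv:1805.10902, 2018.
10. D. Gavinsky, S. Lovett, M. Saks, S. Srinivasan. A tail bound for read-$k$ families of functions. Random Structures & Algorithms 47, 2015. arXiv:1205.1478.
11. M. S. Krejca, C. Witt. A flexible evolutionary algorithm with dynamic mutation rate archive. GECCO 2024. arXiv:2404.04015.
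12. P. K. Lehre, C. Witt. Black-box search by unbiased variation. Algorithmica 64, 2012.
13. A. Lissovoi, P. S. Oliveto, J. A. Warwicker. Simple hyper-heuristics control the neighbourhood size of randomised local search optimally for LeadingOnes. Evolutionary Computation 28, 2020. arXiv:1801.07546.
14. A. Lissovoi, P. S. Oliveto, J. A. Warwicker. How the duration of the learning period affects the performance of random gradient selection hyper-heuristics. AAAI 2020.
15. A. Nareyek. Choosing search heuristics by non-stationary reinforcement learning. In: Metaheuristics: Computer Decision-Making, Kluwer, 2004.
16. R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.
17. P. S. Oliveto, Z. Wang, P. Wu, M. Xu. On the runtime analysis of reinforcement learning hyper-heuristics. arXiv:2607.22036, 2026.
18. Y. Polyanskiy. Hypercontractivity of spherical averages in Hamming space. SIAM J. Discrete Math. 33, 2019.
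19. A. Rajabi, C. Witt. Stagnation detection with randomized local search. Evolutionary Computation 31, 2023.
20. A. E. Roth, I. Erev. Learning in extensive-form games: experimental data and simple dynamic models in the intermediate term. Games and Economic Behavior 8, 1995.
21. V. A. Vatutin, V. G. Mikhailov. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. Theory Probab. Appl. 27, 1982.
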